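\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[sort]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bw}{\bm{w}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\uw}{\underline{w}}
\newcommand{\uT}{\underline{T}}
\newcommand{\eE}{\mathcal{E}}
\newcommand{\eF}{\mathcal{F}}
\newcommand{\eG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Sample Complexity of\\ Best Challenger with Thompson Exploration}
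\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Best Challenger with Thompson Exploration (BC-TE), the policy of Lee, Honda and Sugiyama for fixed-confidence best arm identification in single-parameter exponential families.
We give a short, self-contained proof of its sample complexity bound.
The proof discards a negligible set of rounds and obtains the limiting allocation from three comparisons in the remaining ones.
It also removes the factor $\alpha$ from the bound and shows that the resulting constant is exact.
The printed statement needs two corrections, and we give a counterexample for each.
First, its constant must be the one computed in the original proof, which can exceed the one in the statement.
Second, the expected stopping time is infinite for exponential rewards with two second-best arms.
We prove the bound in expectation for all other exponential instances, all Bernoulli, Gaussian and Poisson instances, and all instances with distinct means in any family.
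Almost surely, and in expectation given the initial rewards, it holds for every family and every instance.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a stochastic multi-armed bandit, an agent learns about several unknown reward distributions by sampling one of them at a time.
In \emph{best arm identification} (BAI) with fixed confidence, the agent must name the arm of largest mean with error probability at most $\delta$, and is judged by the number of samples it takes.
For single-parameter exponential families (SPEF), \citet{garivier2016optimal} determined the optimal coefficient of $\log(1/\delta)$ in this number.
Their policy attains it by solving an optimization problem in each round and by forcing rarely played arms to be sampled.

Cheaper policies choose between a leader and a single challenger.
They include the top-two rules~\citep{russo2016,qin2017,shang2020,jourdan2022} and the best challenger (BC) rules~\citep{garivier2016optimal,menard2019}.
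Without forced exploration, a central difficulty is that such a policy may spend a long time comparing two suboptimal arms of equal mean.
\citet{jourdan2022} assume distinct means, and the recent bounds in expectation of \citet{nguyen2026} cover equal means under an exploration hypothesis or with forced exploration.

\citet{lee2024} combined a BC rule with Thompson sampling (TS).
Their main result, Theorem~3, states that the resulting policy, BC-TE, satisfies
$\limsup_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\le\alpha\uT(\bmu)$,
where $\alpha\in[1,e/2]$ is an exponent in the stopping threshold.
Their proof is the only one we know.
It first bounds the time after which all empirical means are accurate, using an induction over time intervals adapted from \citet{kaufmann2012} and \citet{korda2013}.
It then follows the numbers of plays through a sequence of epochs.
It has fourteen auxiliary lemmas, three of which are imported from the regret analysis of TS.

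\paragraph{Contribution}
Our proof needs neither the induction nor the epochs.
Its starting point is that, apart from ties, BC-TE plays a heavily sampled arm only if \emph{every} arm is already well sampled.
This can be checked within a single round.
The contributions are as follows:
\begin{itemize}
\item We prove the sample complexity bound from five short lemmas.
The only outside estimates are the Chernoff bound and the Berry--Esseen theorem.
\item The same argument removes the factor $\alpha$, gives a matching lower bound, and bounds the convergence time of the empirical means.
\item We show that the theorem is false as printed, for two separate reasons.
For Bernoulli, Gaussian, Poisson and exponential rewards, our result implies the printed theorem on every instance where that theorem is true.
For equal means in other families, our unconditional bound in expectation requires a moment condition on the initial rewards.
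\end{itemize}
Several ingredients come from earlier work.
The limiting allocation, and the plan of bounding the second-best arm first, are due to \citet{lee2024}.
The reduction to an integrable convergence time is that of \citet{qin2017}, and good events indexed by a horizon are used as in \citet{garivier2016optimal}.
That a rarely played arm has a small likelihood ratio statistic, and that an overplayed arm is not chosen as the challenger, are standard ideas for top-two rules~\citep{shang2020,jourdan2022,jourdan2023}.
The first step of Lemma~\ref{lem:stall} is the odds argument of \citet{agrawal2013}.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:policy} recalls the policy and its allocation.
Section~\ref{sec:results} states the results and compares them with the printed theorem.
The main proof is in Appendices~\ref{app:notation}--\ref{app:sample}.
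Appendix~\ref{app:models} treats the individual reward models.

\section{Preliminaries}\label{sec:pre}
In this section, we describe the reward model, the stopping rule and the posterior.

\subsection{Notation and SPEF bandits}
Arm $i\in[K]$ has density $\exp(\theta_ix-A(\theta_i))$ with respect to a measure $\xi$.
The parameters lie in an open interval $\Theta$ on which $A''>0$, and the means $\mu_i=A'(\theta_i)$ satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$.
So that divergences of empirical means are defined, $I=A'(\Theta)$ is the interior of the convex hull of the support of $\xi$.
With $\phi$ the convex conjugate of $A$, the KL divergence in terms of means is
\[
d(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v),\qquad v\in I.
\]
Here $u$ may also be an endpoint of $I$ that is an atom of $\xi$, and $d(u,u)=0$.

Each arm has an infinite i.i.d.\ sequence of rewards, independent of the other arms.
Let $\hmu_{i,n}$ be the mean of the first $n$ rewards of arm $i$, let $N_i(t)$ count its plays among the first $t$, and put $\hmu_i(t)=\hmu_{i,N_i(t)}$.
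The history after $t$ plays is $\eF_t$.
The Chernoff bound and the Berry--Esseen theorem give, respectively,
\begin{equation}\label{eq:classical}
\Prob[n\,d(\hmu_{i,n},\mu_i)\ge z]\le2e^{-z},
\qquad
\sup_{v\in\mathbb{R}}\Prob[\hmu_{i,n}=v]=\cO(n^{-1/2}).
\end{equation}

\subsection{Stopping rule}
For weights $n,l>0$ and means $u,v$ with pooled mean $x=(nu+lv)/(n+l)$, let
\[
F(n,l;u,v)=n\,d(u,x)+l\,d(v,x)=n\phi(u)+l\phi(v)-(n+l)\phi(x).
\]
This function is homogeneous of degree one in $(n,l)$, and direct calculation gives
\begin{equation}\label{eq:F}
\partial_lF=d(v,x),\qquad F(n,l;u,v)\le n\,d(u,z)+l\,d(v,z)\quad\text{for all }z\in I.
\end{equation}
We abbreviate $F_j(n,l)=F(n,l;\mu_1,\mu_j)$ and $g(\bw)=\min_{j\ne1}F_j(w_1,w_j)$.

The leader is $m(t)\in\argmax_i\hmu_i(t)$, with ties broken by any $\eF_t$-measurable rule.
For $a\ne m(t)$, put $Z_a(t)=F(N_{m(t)}(t),N_a(t);\hmu_{m(t)}(t),\hmu_a(t))$, and let $Z(t)=\min_{a\ne m(t)}Z_a(t)$.
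For a positive function $r$, Chernoff's stopping rule is
\[
\tau_\delta=\inf\{t\ge2K:Z(t)>\log(r(t)/\delta)\}.
\]
In the analysis, sampling continues after $\tau_\delta$.

\subsection{Thompson sampling with the Jeffreys prior}
The Jeffreys prior is $\pi(\dx\theta)=\sqrt{A''(\theta)}\,\dx\theta$.
After $n$ rewards with mean $u$, the posterior is
\[
\Pi_{n,u}(\dx\theta)\propto e^{n(\theta u-A(\theta))}\pi(\dx\theta)\propto e^{-n\,d(u,A'(\theta))}\pi(\dx\theta).
\]
As the policy requires, it is almost surely proper after two rewards.
We write $\Pi^i_n=\Pi_{n,\hmu_{i,n}}$.
Given $\eF_t$, the Thompson samples $\tmu_i(t)$ are independent, and $\tmu_i(t)$ has the law of $A'(\theta)$ under $\Pi^i_{N_i(t)}$.

\section{Best Challenger with Thompson Exploration}\label{sec:policy}
In this section, we recall the policy of \citet{lee2024} and the allocation that it approaches.

\subsection{The policy}
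BC-TE first plays each arm twice.
In round $t\ge2K$, it draws the Thompson samples, sets $\tm(t)=\argmax_i\tmu_i(t)$, and chooses the next arm as follows.
From here on, we often omit the argument $t$.
\begin{itemize}
\item[(TE)] If $m\ne\tm$, play whichever of $m$ and $\tm$ has fewer plays.
\item[(BC)] If $m=\tm$, take a challenger $j\in\argmin_{a\ne m}Z_a$, and let $x$ be the pooled empirical mean of $m$ and $j$.
Play $m$ if $d(\hmu_m,x)\ge d(\hmu_j,x)$, and play $j$ otherwise.
\end{itemize}
Remaining ties are broken arbitrarily.
Step (BC) is the single-challenger form of the subgradient step, which is the form analyzed by \citet{lee2024}.

\subsection{The limiting allocation}
For $u>v$ in $I$, the difference
\begin{equation}\label{eq:diff}
d(u,x)-d(v,x)=\phi(u)-\phi(v)-\phi'(x)(u-v)
\end{equation}
is strictly decreasing in $x$ and vanishes at a point of $(v,u)$.
Hence there is a continuous function $s(u,v)>0$ such that, when $\hmu_m>\hmu_j$ both lie in $I$,
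\begin{equation}\label{eq:ratio}
\text{(BC) plays the leader}\iff N_j/N_m\ge s(\hmu_m,\hmu_j).
\end{equation}
Put $s_j=s(\mu_1,\mu_j)$ and $\kappa=F_2(1,s_2)$.

\begin{lemma}\label{lem:q}
For every $j\ne1$, there is a unique $q_j\in(0,s_j]$ with $F_j(1,q_j)=\kappa$.
\end{lemma}
In particular, $q_2=s_2$.
With $q_1=1$, define
\begin{equation}\label{eq:T}
\uw_i=\frac{q_i}{\sum_aq_a},\qquad \uT(\bmu)=\frac1{g(\uw)}=\frac1\kappa\sum_{a=1}^Kq_a.
\end{equation}
Thus $\uw$ is the allocation that equalizes the $F_j$ and has $w_2/(w_1+w_2)=\gamma$, where $\gamma=s_2/(1+s_2)$.
These are the quantities $\uw$ and $\gamma$ of \citet[Appendix~C.1]{lee2024}.

\section{Main Theoretical Results}\label{sec:results}
In this section, we state the results and explain how they relate to the printed theorem.

\subsection{Main theorems}
Equal means enter the analysis through one random variable $Q$, which depends only on the initial rewards.
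If the means are pairwise distinct, set $Q=0$.
Otherwise, let $k\ge1$ be the least index with $\mu_{k+1}=\mu_{k+2}$.
Choose any $y\in(\mu_{k+1},\mu_k)$ and any compact interval $U\subset\Theta$ of positive length on which $y<A'<\mu_k$, and set
\[
V=\{\theta\in\Theta:A'(\theta)\le y\},\qquad Q_i=\frac{\Pi^i_2(V)}{\Pi^i_2(U)},\qquad Q=\min_{i\le k}Q_i.
\]
The variable $Q$ is always almost surely finite.

\begin{theorem}\label{thm:conv}
For $\eta>0$, let $T_\eta$ be the first time from which $|N_i(t)/t-\uw_i|\le\eta$ and $|\hmu_i(t)-\mu_i|\le\eta$ hold forever for all $i$.
Under BC-TE, $\E[T_\eta\mid\eF_{2K}]<\infty$ almost surely.
If $\E[Q]<\infty$, then $\E[T_\eta]<\infty$.
\end{theorem}

\begin{theorem}\label{thm:sample}
Let $r(t)=\cO(t^\alpha)$ for some $\alpha$.
Under BC-TE, for every SPEF and every instance, almost surely
\begin{equation}\label{eq:as}
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le\uT(\bmu)
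\qquad\text{and}\qquad
\limsup_{\delta\to0}\frac{\E[\tau_\delta\mid\eF_{2K}]}{\log(1/\delta)}\le\uT(\bmu).
\end{equation}
If $\E[Q]<\infty$, and in particular if the means are distinct, then
\begin{equation}\label{eq:main}
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}\le\uT(\bmu).
\end{equation}
If in addition $\inf_tr(t)>0$, then in each of these bounds the limit exists and equals $\uT(\bmu)$.
\end{theorem}

\begin{proposition}\label{prop:models}
The condition $\E[Q]<\infty$ holds for every Bernoulli, Poisson and Gaussian instance, and whenever $\pi(V)<\infty$.
It also holds for every exponential instance with $\mu_2>\mu_3$.
\end{proposition}

\subsection{Comparison with the printed statement}
Theorem~\ref{thm:sample} improves on Theorem~3 of \citet{lee2024} by dropping the factor $\alpha$ and the restriction $\alpha\le e/2$.
It departs from that statement in two other respects, and the statement is false without either change.

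\subsubsection{The constant}
The original proof ends with the bound $\alpha/g(\uw)$, and the Gaussian formula in Lemma~4 of that paper also evaluates $1/g(\uw)$.
This is our constant \eqref{eq:T}.
The printed theorem, however, defines its constant as
\[
T_{\sup}=\Big(\sup\big\{g(\bw):\bw\text{ a probability vector with }w_2/(w_1+w_2)=\gamma\big\}\Big)^{-1},
\]
and $\uw$ need not attain this supremum.

Take $K=52$ Gaussian arms with variance $1/2$ and means $(1,0,\dots,0)$.
Then $F_j(n,l)=nl/(n+l)$, $\gamma=1/2$, and $\uw$ is uniform, so $\uT(\bmu)=104$.
The allocation $(\frac1{12},\frac1{12},\frac1{60},\dots,\frac1{60})$ shows that $T_{\sup}\le72$.
For the usual threshold $r(t)=C_rt^\alpha$ with $C_r>0$, Theorem~\ref{thm:sample} and Proposition~\ref{prop:models} give
\[
\lim_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}=104>\frac e2\cdot72\ge\alpha T_{\sup}
\qquad\text{for all }\alpha\in[1,e/2].
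\]
In general, when $\E[Q]<\infty$, the printed inequality holds for this threshold exactly when $\uT(\bmu)\le\alpha T_{\sup}$, and it then follows from \eqref{eq:main}.

\subsubsection{Equal means}
The exponential instances missing from Proposition~\ref{prop:models} admit no bound in expectation.

\begin{proposition}\label{prop:counter}
Let the rewards be exponential with $\mu_1>\mu_2=\mu_3$, and let $r(t)=C_rt^\alpha$ with $C_r>0$ and $\alpha\ge1$.
Under BC-TE, $\E[\tau_\delta]=\infty$ for all sufficiently small $\delta$.
\end{proposition}
The original proof uses a geometric tail bound for the time spent waiting for a large Thompson sample of arm~$1$.
With exponential rewards, two small initial observations keep that arm out of play for $T$ rounds with probability of order at least $1/T$.
\citet{honda2014} found a related failure of the Jeffreys prior in regret minimization for Gaussian arms of unknown variance.

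\section{Conclusion}
We determined the sample complexity of BC-TE by counting exceptional rounds and comparing the numbers of plays in the others.
For the four standard reward models, the results say exactly when the bound holds in expectation.
For other families with equal means, we do not know whether a condition such as $\E[Q]<\infty$ is necessary for \eqref{eq:main}; the bounds \eqref{eq:as} hold without it.

\appendix

\section{Additional notation}\label{app:notation}
Positive constants $c,C$ may change from line to line and depend only on the family, $\bmu$, $y$ and $U$.
The terms $o(\cdot)$ and $\cO(\cdot)$ refer to a horizon $T\to\infty$.
They stand for deterministic bounds that are uniform over the rounds $t\le T$.

Fix $\eps_0>0$ so small that $J=[\mu_K-\eps_0,\mu_1+\eps_0]\subset I$, that unequal means differ by more than $3\eps_0$, and that $\mu_{k+1}+\eps_0\le y$ if $k$ is defined.
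For all $v\in J$ and $a\in[K]$,
\begin{gather}
d(u,v)\ge c\min\{|u-v|,|u-v|^2\},\qquad d(u,v)\le C|u-v|^2\ \text{ if }u\in J,\label{eq:quad}\\
|u-v|+d(u,v)\le C\big(1+d(u,\mu_a)\big).\label{eq:shift}
\end{gather}
Indeed, $\phi''$ lies between positive constants near $J$, so Taylor's formula and the convexity of $d(\cdot,v)$ give \eqref{eq:quad}.
It follows that $|u|\le C(1+d(u,\mu_a))$.
This gives \eqref{eq:shift}, since $d(u,v)-d(u,\mu_a)$ is affine in $u$ with bounded coefficients.

Given $T$, call arm $a$ \emph{saturated} in round $t$ if $N_a(t)\ge T^{1/4}$.
Let $\eE_T$ be the event that, for all arms $a\ne b$:
\begin{itemize}
\item[(E1)] $n\,d(\hmu_{a,n},\mu_a)\le4\log T$ for all $n\le T$;
\item[(E2)] $|\tmu_a(t)-\mu_a|\le\eps_0$ in each round $t\le T$ in which $a$ is saturated;
\item[(E3)] for each $l<T^{1/4}$, at most $T^{2/3}$ indices $n\le T$ satisfy $\hmu_{a,n}=\hmu_{b,l}$.
\end{itemize}
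By (E1), \eqref{eq:quad} and \eqref{eq:shift}, on $\eE_T$ we have for all $t\le T$
\begin{align}
|\hmu_a-\mu_a|&=o(1)&&\text{if $a$ is saturated},\label{eq:sat}\\
N_a\big(|\hmu_a-v|+d(\hmu_a,v)\big)&=\cO(T^{1/4})&&\text{if $a$ is unsaturated and $v\in J$}.\label{eq:unsat}
\end{align}

Finally, call round $t$ \emph{stalled} if $\max_a\tmu_a(t)\le y$ and $N_i(t)<N_{m(t)}(t)$ for every $i\le k$.
If the means are distinct, no round is called stalled.
Let $R$ be the number of stalled rounds in the whole infinite run.
It depends on neither $T$ nor $\delta$.

\section{Proof of Lemma~\ref{lem:q}: The limiting allocation}
\begin{proof}
The function $F_j(1,\cdot)$ increases strictly and continuously from $0$, so it suffices to show that $F_j(1,s_j)\ge F_2(1,s_2)$.
Let $x_j=(\mu_1+s_j\mu_j)/(1+s_j)$.
By \eqref{eq:diff}, $\phi'(x_j)$ is the slope of the chord of $\phi$ over $[\mu_j,\mu_1]$.
Since $\mu_j\le\mu_2$, convexity gives $x_j\le x_2$.

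For $u<x<\mu_1$, let $\ell(u,x)$ be the value at $\mu_1$ of the line through $(u,\phi(u))$ and $(x,\phi(x))$.
Moving either point to the right increases the slope while the other point stays on the line, so $\ell$ is nondecreasing in each argument.
As $\mu_1=(1+s_j)x_j-s_j\mu_j$, we obtain
\[
F_j(1,s_j)=\phi(\mu_1)-\ell(\mu_j,x_j)\ge\phi(\mu_1)-\ell(\mu_2,x_2)=F_2(1,s_2).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}: Convergence of the allocation}
Call a round $t<T$ \emph{regular} if it uses (BC) and all arms are saturated in it.
The theorem follows from two deterministic lemmas and two probabilistic ones.

\begin{lemma}\label{lem:regular}
On $\eE_T$, all but at most $R+o(T)$ of the first $T$ plays are made in regular rounds.
\end{lemma}
\begin{lemma}\label{lem:balance}
On $\eE_T$, $|N_i(T)-\uw_iT|\le CR+o(T)$ for all $i$.
\end{lemma}
\begin{lemma}\label{lem:good}
$\Prob[\eE_T^c]=\cO(T^{-3})$.
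\end{lemma}
\begin{lemma}\label{lem:stall}
$\E[R\mid\eF_{2K}]\le CQ$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $W$ be the last $T$ for which $\eE_T$ fails, or $0$ if there is none.
By Lemma~\ref{lem:good}, $\E[W]\le\sum_TT\,\Prob[\eE_T^c]<\infty$.
We may assume $\eta\le\min_i\uw_i/2$.
For a large enough constant $C_\eta$ and every $T\ge C_\eta(1+W+R)$, Lemma~\ref{lem:balance} gives $|N_i(T)/T-\uw_i|\le\eta$ for all $i$.
All arms are then saturated at time $T$, so \eqref{eq:sat} gives $|\hmu_i(T)-\mu_i|\le\eta$.
Hence $T_\eta\le\lceil C_\eta(1+W+R)\rceil$, and Lemma~\ref{lem:stall} gives both claims.
\end{proof}

This also bounds the time $T_B$ of \citet[Theorem~2]{lee2024}, from which all empirical means stay within $\eps$ of the true means.
Let $d_\eps=\min_{i,\pm}d(\mu_i\pm\eps,\mu_i)$, and let $L$ be the last $n$ with $\max_i|\hmu_{i,n}-\mu_i|>\eps$, or $0$ if there is none.
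By \eqref{eq:classical}, $\E[L]\le2K\sum_nne^{-nd_\eps}\le2Kd_\eps^{-2}$.
With $\eta=\min_i\uw_i/2$, we have $T_B\le T_\eta+1+L/\eta$.
So $\E[Q]<\infty$ implies $\E[T_B]\le C(1+d_\eps^{-2})$, where $C$ depends on the instance, including $K$, but not on $\eps$.

\subsection{Proof of Lemma~\ref{lem:regular}: Most rounds are regular}
\begin{proof}
We may assume that $T$ is large.
Discard the initialization, the stalled rounds, and the rounds in which the played arm either has fewer than $\sqrt T$ plays or has the same empirical mean as some other, unsaturated arm.
An arm is played at most once at each value of its count.
So by (E3), at most $2K+R+K\sqrt T+K^2T^{11/12}$ plays are discarded.

We show that each remaining round is regular.
Let $i$ be the played arm, so that $N_i\ge\sqrt T$.
Let $a$ be the other candidate, so that $\{i,a\}$ is $\{m,\tm\}$ under (TE) and $\{m,j\}$ under (BC).
In both cases $m,\tm\in\{i,a\}$.
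Under (BC), the pooled mean $x$ satisfies
\begin{equation}\label{eq:larger}
d(\hmu_i,x)\ge d(\hmu_a,x).
\end{equation}

\paragraph{(1) Arm $a$ is saturated}
Under (TE), $N_a\ge N_i$.
Under (BC), suppose that $a$ is unsaturated, and put $h=|\hmu_i-x|$.
Then $h>0$, as the round was not discarded.
By \eqref{eq:unsat}, $h\le N_a|\hmu_a-\hmu_i|/N_i=\cO(T^{-1/4})$, so $h\le1$ and $x\in J$.
Since $|\hmu_a-x|=hN_i/N_a\ge T^{1/4}h$, \eqref{eq:quad} gives
\[
d(\hmu_a,x)\ge cT^{1/4}h^2>Ch^2\ge d(\hmu_i,x),
\]
which contradicts \eqref{eq:larger}.

\paragraph{(2) The means $\mu_i$ and $\mu_a$ differ}
Otherwise $\mu_m=\mu_{\tm}\le\mu_{k+1}$.
By (E2), the largest Thompson sample is then at most $y$.
Every arm $b\le k$ is unsaturated, since otherwise \eqref{eq:sat} would give $\hmu_b>\hmu_m$.
Thus $N_b<N_m$ for all $b\le k$, so the round is stalled and was discarded.

\paragraph{(3) Conclusion}
By \eqref{eq:sat} and (E2), the empirical means and the Thompson samples both order $i$ and $a$ strictly as their true means do.
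Hence $m=\tm$, and the round uses (BC).
One of $\hmu_i,\hmu_a$ is at distance at least $\eps_0$ from $x\in J$.
So \eqref{eq:quad} and \eqref{eq:larger} give $Z(t)\ge N_id(\hmu_i,x)\ge c\sqrt T$.
If some arm $b$ were unsaturated, then \eqref{eq:F} with $z=\hmu_m$ and \eqref{eq:unsat} would give $Z(t)\le N_bd(\hmu_b,\hmu_m)=\cO(T^{1/4})$.
Therefore all arms are saturated.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}: Bounds on the numbers of plays}
\begin{proof}
Again let $T$ be large, and write $X\lesssim Y$ for $X\le Y+CR+o(T)$.
We use three observations.

First, in a regular round, \eqref{eq:sat} gives $m=1$ and $s(\hmu_1,\hmu_j)=s_j+o(1)$.
It also gives $Z_a=F_a(N_1,N_a)+o(T)$, because $\phi$ is Lipschitz on $J$.
The challenger $j$ therefore satisfies
\begin{equation}\label{eq:chal}
F_j(N_1,N_j)\lesssim F_a(N_1,N_a)\qquad\text{for all }a\ne1.
\end{equation}

Second, $F_a(N_1,q_aN_1)=\kappa N_1$.
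By \eqref{eq:F}, the slope of $F_a(N_1,\cdot)$ lies in $[0,C]$ everywhere and is at least $c$ on $(0,2s_aN_1]$.
This interval contains $q_aN_1$, so
\begin{align}
N_a\gtrsim q_aN_1&\iff F_a(N_1,N_a)\gtrsim\kappa N_1,\label{eq:low}\\
N_a\lesssim q_aN_1&\implies F_a(N_1,N_a)\lesssim\kappa N_1,\quad\text{and conversely if }N_a\le2s_aN_1.\label{eq:up}
\end{align}

Third, let $\lambda>0$ be fixed.
If $N_a\lesssim\lambda N_b$ holds in every regular round that plays $a$, then it holds at all times $t\le T$.
Indeed, from the last such round before $t$, or from time $0$ if there is none, $N_a$ has grown by at most $1+R+o(T)$ by Lemma~\ref{lem:regular}, and $N_b$ has not decreased.

\paragraph{(1) The second-best arm}
In a regular round that plays arm $2$, \eqref{eq:ratio} gives $N_2\lesssim s_2N_1=q_2N_1$.
Hence $N_2\lesssim q_2N_1$ at all times.

\paragraph{(2) The other suboptimal arms}
In a regular round that plays $j\ne1$, \eqref{eq:ratio} gives $N_j\le2s_jN_1$.
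By \eqref{eq:chal}, step (1) and \eqref{eq:up},
\[
F_j(N_1,N_j)\lesssim F_2(N_1,N_2)\lesssim\kappa N_1.
\]
The converse in \eqref{eq:up} gives $N_j\lesssim q_jN_1$ in this round, and hence at all times.

\paragraph{(3) The optimal arm}
In a regular round that plays arm $1$ with challenger $j$, \eqref{eq:ratio} and Lemma~\ref{lem:q} give $N_j\gtrsim s_jN_1\ge q_jN_1$.
By \eqref{eq:chal} and \eqref{eq:low}, every $a\ne1$ satisfies
\[
F_a(N_1,N_a)\gtrsim F_j(N_1,N_j)\gtrsim\kappa N_1.
\]
By \eqref{eq:low} again, $N_1\lesssim N_a/q_a$ in this round, and hence at all times.

\paragraph{(4) Conclusion}
We have $|N_a(T)-q_aN_1(T)|\lesssim0$ for every $a$.
Since $\sum_aN_a(T)=T$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}: The good event}
\begin{proof}
By \eqref{eq:classical}, (E1) fails with probability at most $2KT^{-3}$.

For (E2), the values of $u$ for which $\Pi_{2,u}$ is proper form an interval, by H\"older's inequality.
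This interval contains $\hmu_{a,2}$ almost surely, so it contains $I$.
Fix $u=\mu_a\pm\eps_0/2$.
For some $c>0$, $d(u,\cdot)$ is at least $2c$ outside $[u-\eps_0/2,u+\eps_0/2]$ and at most $c$ near $u$.
Since $\Pi_{n,u}(\dx\theta)\propto e^{-(n-2)d(u,A'(\theta))}\Pi_{2,u}(\dx\theta)$, we get
\[
\Pi_{n,u}\big(|A'(\theta)-u|>\eps_0/2\big)\le Ce^{-cn}.
\]
The posteriors have a monotone likelihood ratio in $u$, so they are stochastically increasing in $u$.
Therefore $\Prob[\,|\tmu_a(t)-\mu_a|>\eps_0\mid\eF_t]\le Ce^{-cN_a(t)}$ whenever $|\hmu_a(t)-\mu_a|\le\eps_0/2$.
For large $T$, (E1) implies this condition for all saturated arms.
So the probability that (E1) holds and (E2) fails is at most $CTe^{-cT^{1/4}}$.

For (E3), condition on $v=\hmu_{b,l}$, and let $Y$ count the zeros of the random walk $n(\hmu_{a,n}-v)$ for $1\le n\le T$.
By \eqref{eq:classical}, $\E[Y]\le C\sqrt T$ uniformly in $v$, so $\Prob[Y\ge M]\le1/2$ for $M=\lceil2C\sqrt T\rceil$.
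The walk restarts at each zero, so $\Prob[Y\ge pM]\le2^{-p}$ for $p\in\mathbb{N}$.
Thus $\Prob[Y>T^{2/3}]\le Ce^{-cT^{1/6}}$, and a union bound over $a,b,l$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stall}: The number of stalled rounds}
\begin{proof}
For distinct means, $R=0$.
Otherwise, it suffices to prove $\E[R\mid\eF_{2K}]\le CQ_i$ for each $i\le k$.

\paragraph{(1) Charging stalled rounds to plays of arm $i$}
Consider the event that $N_i<N_m$ and $\tmu_a\le y$ for all $a\ne i$.
A stalled round requires this event together with $\tmu_i\le y$.
The same event together with $\tmu_i>y$ makes (TE) play $i$.
Put $O_n=\Pi^i_n(V)/\Pi^i_n(U)$.
Since the Thompson samples are conditionally independent and $A'>y$ on $U$,
\[
\Prob[\text{round $t$ is stalled}\mid\eF_t]\le O_{N_i(t)}\,\Prob[\text{round $t$ plays $i$}\mid\eF_t].
\]
Arm $i$ is played at most once at each value of its count.
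Summing over $t$ therefore gives
\[
\E[R\mid\eF_{2K}]\le\sum_{n\ge2}\E[O_n\mid\eF_{2K}].
\]

\paragraph{(2) Geometric decay of the expected odds}
Let $\Lambda(\theta)$ be the likelihood of $l$ fresh rewards of arm $i$.
For $\theta\in V$ and $\theta'\in U$, we have $\theta<\theta'<\theta_i$ and $\E[\Lambda(\theta)/\Lambda(\theta')]=\rho_i(\theta,\theta')^l$, where
\[
\log\rho_i(\theta,\theta')=A(\theta_i+\theta-\theta')-A(\theta_i)-A(\theta)+A(\theta')
=-\int_\theta^{\theta'}\big(A'(z+\theta_i-\theta')-A'(z)\big)\,\dx z.
\]
The integrand is positive, the range of integration contains $[\max V,\min U]$, and $\theta_i-\theta'\ge\theta_k-\max U>0$.
Hence $\rho_i\le\rho$ on $V\times U$ for a constant $\rho<1$.

For any measure $P$ with $0<P(U)<\infty$, the Cauchy--Schwarz inequality gives $P(U)^2\le\int_U\Lambda\,\dx P\int_U\Lambda^{-1}\dx P$.
Consequently,
\begin{equation}\label{eq:odds}
\E\left[\frac{\int_V\Lambda\,\dx P}{\int_U\Lambda\,\dx P}\right]
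\le\frac1{P(U)^2}\int_V\int_U\rho_i(\theta,\theta')^l\,P(\dx\theta')P(\dx\theta)
\le\rho^l\,\frac{P(V)}{P(U)}.
\end{equation}
Conditionally on $\eF_{2K}$, take $P=\Pi^i_2$ and $l=n-2$.
This gives $\E[O_n\mid\eF_{2K}]\le\rho^{n-2}Q_i$, and so $\E[R\mid\eF_{2K}]\le Q_i/(1-\rho)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sample}: Sample complexity}\label{app:sample}
\begin{proof}
Write $\uT=\uT(\bmu)$ and fix $0<\zeta<1/(2\uT)$.
By the continuity and homogeneity of $F$, there is $\eta>0$ such that
\begin{equation}\label{eq:growth}
|Z(t)/t-1/\uT|\le\zeta\qquad\text{for all }t\ge T_\eta.
\end{equation}
There is also a deterministic $t_0\ge2K$ such that $\log r(t)\le\zeta t$ for $t\ge t_0$.
Hence, for all $\delta\in(0,1)$,
\[
\tau_\delta\le T_\eta+t_0+1+\frac{\log(1/\delta)}{1/\uT-2\zeta}.
\]
The time $T_\eta$ does not depend on $\delta$.
Applying Theorem~\ref{thm:conv}, and letting $\delta\to0$ and then $\zeta\to0$, proves \eqref{eq:as} and \eqref{eq:main}.

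Now suppose that $r_0=\inf_tr(t)>0$.
Then $Z(\tau_\delta)>\log(r_0/\delta)$, which forces $\tau_\delta\to\infty$ as $\delta\to0$.
By \eqref{eq:growth}, $Z(t)/t\to1/\uT$ almost surely, so $\liminf_{\delta\to0}\tau_\delta/\log(1/\delta)\ge\uT$ almost surely.
Fatou's lemma gives the same lower bound for both expectations.
\end{proof}

\section{Proofs for specific reward models}\label{app:models}

\subsection{Proof of Proposition~\ref{prop:models}: The moment condition}
\begin{proof}
We may assume that $k$ is defined.
Apply \eqref{eq:odds} with $i=1$, $P=\pi$ and $l=2$.
Its left side is then $\E[Q_1]\ge\E[Q]$, so $\E[Q]<\infty$ whenever $\pi(V)<\infty$.
This covers Bernoulli and Poisson rewards, for which $\sqrt{A''(\theta)}\le e^{\theta/2}$.
For Gaussian rewards, $\pi$ is a multiple of Lebesgue measure and $\rho_1(\theta,\theta')=\exp(-\sigma^2(\theta_1-\theta')(\theta'-\theta))$.
The double integral in \eqref{eq:odds} is thus finite.

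For exponential rewards, let $S_i=2\hmu_{i,2}$.
Under $\Pi^i_2$, the rate $\lambda=-\theta$ has density $S_i^2\lambda e^{-\lambda S_i}$.
The set $V$ corresponds to $\lambda\ge1/y$, and $U$ to a compact interval of smaller rates.
So $\Pi^i_2(V)=(1+S_i/y)e^{-S_i/y}$, while $\Pi^i_2(U)\ge cS_i^2e^{-\lambda_0S_i}$ for some $\lambda_0<1/y$.
This gives $Q_i\le CS_i^{-2}$.
If $\mu_2>\mu_3$, then $k\ge2$ and $Q\le\sqrt{Q_1Q_2}\le C/(S_1S_2)$.
The last quantity is integrable, because $S_1$ and $S_2$ are independent gamma variables of shape~$2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}: Infinite expected stopping time}
\begin{proof}
Here $d(u,v)=u/v-1+\log(v/u)$.
A Thompson sample after $n$ rewards with mean $u$ has the law of $nu/G_n$, where $G_n$ is gamma with shape $n$ and scale $1$.
By the strong law and the law of the iterated logarithm, there are $c_0,C_0>0$ for which the event
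\[
\eG=\Big\{\hmu_{a,n}\ge c_0\text{ and }n\,d(\hmu_{a,n},\mu_a)\le C_0+\tfrac14\log n\text{ for all }a\ne1,\ n\ge2\Big\}
\]
has probability at least $1/2$.
For large $T$, the independent event $\{\hmu_{1,2}\le c_0/(3\sqrt T)\}$ has probability at least $c/T$.
Condition on reward sequences in both events, and consider a round $t\le T$ with $N_1(t)=2$.
In such a round $m\ne1$.

\paragraph{(1) The policy does not stop}
Choose $a\in\{2,3\}\setminus\{m\}$, so that $\mu_a\ge\mu_m$ and $\hmu_a\le\hmu_m$.
Let $z$ be the point of $[\hmu_a,\hmu_m]$ nearest to $\mu_m$.
It lies between $\hmu_m$ and $\mu_m$, and also between $\hmu_a$ and $\mu_a$.
So \eqref{eq:F} gives
\[
Z(t)\le Z_a(t)\le N_md(\hmu_m,\mu_m)+N_ad(\hmu_a,\mu_a)\le2C_0+\tfrac12\log t.
\]
This is below the stopping threshold whenever $\delta<C_re^{-2C_0}$.

\paragraph{(2) Arm $1$ is not the challenger}
The pooled mean $x$ of arms $m$ and $1$ is at least $c_0/2$.
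Hence $Z_1(t)\ge2d(\hmu_{1,2},x)\ge\log T-2$, which exceeds $Z_a(t)$ for large $T$.

\paragraph{(3) Conclusion}
Arm $1$ can therefore be played only if $\tmu_1\ge\tmu_2$.
Put $n=N_2(t)$.
Since $\Prob[G_2\le v]\le v^2/2$ and $\E[G_n^2]=n(n+1)$, this has probability at most
\[
\frac12\,\E\left[\left(\frac{2\hmu_{1,2}G_n}{nc_0}\right)^2\right]\le\frac{3\hmu_{1,2}^2}{c_0^2}\le\frac1{3T}.
\]
With conditional probability at least $2/3$, we thus have $N_1(T)=2$ and $\tau_\delta>T$.
Hence $\Prob[\tau_\delta>T]\ge c/T$ for all large $T$, and $\E[\tau_\delta]=\infty$.
\end{proof}

\end{document}
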